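\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vr}{\varrho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large Minimax estimation of the criticality parameter of\\[2mm]
multi-type Galton--Watson processes with immigration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
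\end{center}

\begin{abstract}
The criticality parameter $\vr$ of a $d$-type Galton--Watson process with immigration is the spectral radius of its offspring mean matrix. For fixed $d$, we find the minimax rate for estimating $\vr$ from the first $n$ generation sizes of one trajectory started at zero. We assume only uniform moment conditions up to order four and a lower bound on the variance matrix of generation $2d$. The mean matrix may be reducible, periodic or defective, and the offspring variance matrices may be singular. The rate is $1/n$ in the window $|\vr-1|\le 1/n$, it is $(1-\vr)(n(1-\vr))^{-1/(2d)}$ below this window, and it is $(\vr-1)\vr^{-n/(2d)}$ above it. One estimator without tuning constants attains all three rates. The spectral radius of the conditional least squares estimator attains the first two, but can be inconsistent in the supercritical case. In particular, criticality can be tested uniformly over these classes at the optimal separation $1/n$.
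\end{abstract}

\section{Introduction}

Whether a structured population sustains itself, or persists only through immigration, is decided by the spectral radius $\vr$ of its offspring mean matrix. Following K\"ormendi and Pap \cite{KP}, we call $\vr$ the criticality parameter. We ask how accurately it can be recovered from the generation sizes $X_1,\dots,X_n$ when it is not known how the types are connected.

The single-type theory is classical. Under moment conditions and with positive offspring variance, the conditional least squares (CLS) estimator has an error of order $n^{-1/2}$, $n^{-1}$ and $\vr^{-n/2}$ in the subcritical, critical and supercritical case, respectively; see Klimko and Nelson \cite{KN} and Wei and Winnicki \cite{WW}.

For several types, the results known to us concern a fixed process with a prescribed structure. After the special models of Barczy et al.\ \cite{BIP} and Isp\'any et al.\ \cite{IKP}, K\"ormendi and Pap \cite{KP} treated critical positively regular 2-type processes with eighth moments. In the non-degenerate case, their CLS estimator of the matrix converges at rate $n^{-1/2}$, while its spectral radius converges at rate $n^{-1}$, by a cancellation verified with explicit $2\times2$ formulas. They also found a degenerate case in which the matrix estimator is inconsistent. The estimation of $\vr$ in that case, and the whole supercritical case, were left open. Estimation for positively regular supercritical processes is studied by Asmussen and Keiding \cite{AK} and Maaouia and Touati \cite{MT}. Without positive regularity even the scaling limit of a critical process changes; see Danka and Pap \cite{DP} and Barczy and Bezd\'any \cite{BB}.

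We treat all structures and all three regimes together. The number $d$ of types is fixed, the process starts at zero, and its law ranges over a class defined by the moment and non-degeneracy conditions (A1)--(A3) below. We prove that the minimax rate at $\vr$ is
\begin{equation}\label{rate}
\psi_n(\vr):=\begin{cases}
(1-\vr)\bigl(n(1-\vr)\bigr)^{-1/(2d)}, & \vr<1-1/n,\\
1/n, & |\vr-1|\le 1/n,\\
(\vr-1)\,\vr^{-n/(2d)}, & \vr>1+1/n .
\end{cases}
\end{equation}
Away from criticality, the relative error in $\vr-1$ is the $d$-th root of its single-type value, and this loss already occurs among positively regular Poisson processes. At criticality the rate does not depend on $d$. So the rate $1/n$ found in \cite{KP} needs neither positive regularity nor consistency of the matrix estimator, and it holds uniformly. Under a spectral gap, $d$ can be replaced by the number of dominant eigenvalues. Our results are about rates: we do not identify limit laws or optimal constants.

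The closest uniform results concern autoregressions. Mikusheva \cite{Mik} treats one root near unity. Holberg and Ditlevsen \cite{HD} allow several, but require a uniformly conditioned basis in which those roots have no Jordan blocks. For linear systems, eigenvalue bounds are deduced from bounds on estimated coefficients in \cite{HHH,XGF}. For a defective matrix, that route turns an error $\eta$ into $\eta^{1/d}$, and it gives nothing if the matrix estimator is inconsistent. A loss of minimax rate caused by coalescing components is also known for finite mixtures \cite{HK}.

In the non-explosive case we show that the true and the estimated matrix are both almost contractions in one norm, and that their difference is controlled by the defect of either contraction. We then use a resolvent bound of the kind due to Davies and Simon \cite{DS} and Szehr \cite{Sz}. Our lower bound on the design matrix adapts the block small-ball method of Simchowitz et al.\ \cite{SMTJR}. In the supercritical case we introduce an estimator which searches for a non-negative combination of the types that grows geometrically. Its analysis uses the annihilating polynomial, as in Prony's method.

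Section \ref{prelim} introduces the model, and Section \ref{main} states the results. Section \ref{reduction} reduces the CLS theorem to two matrix estimates. The remaining proofs are in Sections \ref{sec_design}--\ref{sec_rest}. Appendix \ref{appA} collects bounds for moments and lower tails, and Appendix \ref{appB} contains the perturbation inequality.

\section{Preliminaries on multi-type Galton--Watson models with immigration}\label{prelim}

Inequalities $\le$ between vectors or matrices are entrywise, and $\preceq$ is the order of symmetric matrices. We write $\one$ for the vector of ones, $e_i$ for the basis vectors, $r(A)$ for the spectral radius, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_p$ for the norm of $L^p(\PP)$.

Let $X_0=0$ and
\[
X_k=\sum_{j=1}^d\sum_{\ell=1}^{X_{k-1,j}}\xi_{k,\ell,j}+\varepsilon_k,\qquad k\ge1,
\]
where all the vectors $\xi_{k,\ell,j}$ and $\varepsilon_k$ are independent and $\mathbb Z_+^d$-valued. The offspring vectors $\xi_{k,\ell,j}$ are copies of $\xi_j$, and the immigration vectors $\varepsilon_k$ are copies of $\xi_0$. Put
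\[
m:=[\EE\xi_1\ \cdots\ \EE\xi_d],\qquad b:=\EE\xi_0,\qquad V_j:=\var\xi_j,\qquad \vr:=r(m).
\]
For $K\ge1$, let $\cP=\cP(d,K)$ be the class of processes such that, for all $0\le j\le d$, $1\le i\le d$ and $w\in\RR^d$,
\begin{itemize}
\item[(A1)] $\EE\xi_{j,i}^2\le K\EE\xi_{j,i}<\infty$;
\item[(A2)] $\EE\ip{w}{\xi_j-\EE\xi_j}^4\le K\|w\|^2\,w^\top V_jw$;
\item[(A3)] $\var X_{2d}\succeq K^{-1}I$.
\end{itemize}
By (A1), the entries of $m$ and $b$ are at most $K$, so $\vr\le dK$.

\begin{Rem}\label{examples}
Every process with finite fourth moments for which $X_{2d}$ is not concentrated on a hyperplane belongs to some $\cP(d,K)$. (For (A2), project $w$ onto the range of $V_j$.) A single $K$ gives (A1) and (A2) for all laws supported in a given bounded set, and for all vectors of independent Poisson variables with means below a given bound. Condition (A3) holds if $V_0\succeq K^{-1}I$. Thus, for a fixed immigration law with fourth moments and invertible variance matrix, one class contains all offspring laws with a given maximal family size.
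\end{Rem}

Let $\cF_k:=\sigma(X_0,\dots,X_k)$. The martingale differences $M_k:=X_k-mX_{k-1}-b$ have conditional variance $V(X_{k-1})$, where $V(x):=V_0+\sum_{j=1}^dx_jV_j$. Introduce
\[
Q_k:=\sum_{\ell<k}m^\ell,\quad \mu_k:=\EE X_k=Q_kb,\quad \nu_k:=\one+\mu_k,\quad \Sigma_k:=V(\mu_k),\quad \Gamma_k:=\var X_k .
\]
Here and below, sums over $\ell<k$ start at $\ell=0$. We have
\begin{gather}
X_{t+s}=m^sX_t+\mu_s+\sum_{\ell<s}m^\ell M_{t+s-\ell},\label{solution}\\
\Gamma_k=\sum_{\ell<k}m^\ell\Sigma_{k-1-\ell}(m^\ell)^\top,\qquad \Gamma_{k+1}=m\Gamma_km^\top+\Sigma_k.\label{Gamma}
\end{gather}
In particular, $\mu_k$, $\Sigma_k$ and $\Gamma_k$ are non-decreasing in their respective orders.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $K$, and on $L$ when a restriction $\vr\le1+L/n$ is in force. We write $A\lesssim B$ if for every $\alpha>0$ there are $C$ and $n_0$, depending only on these parameters and on $\alpha$, such that $\PP(A\le CB)\ge1-\alpha$ for $n\ge n_0$. The symbol $\precsim$ has the same meaning for the order $\preceq$.

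\section{Main results}\label{main}

Let $\bar X:=n^{-1}\sum_{k<n}X_k$ and $G_n:=\sum_{k<n}(X_k-\bar X)(X_k-\bar X)^\top$. If $G_n$ is invertible, the CLS estimators of $m$ with $b$ unknown and with $b$ known are
\[
\widehat m_n:=\sum_{k=1}^nX_k(X_{k-1}-\bar X)^\top G_n^{-1},\qquad
\widetilde m_n:=\sum_{k=1}^n(X_k-b)X_{k-1}^\top\Bigl(\sum_{k<n}X_kX_k^\top\Bigr)^{-1}.
\]
The second is the estimator of \cite{KP}. Put $\widehat\vr_n:=r(\widehat m_n)$ and $\widetilde\vr_n:=r(\widetilde m_n)$, and let both be $0$ if $G_n$ is singular.

\begin{Thm}\label{thm_cls}
Let $L\ge1$ and $\alpha\in(0,1)$. There are $C$ and $n_0$, depending only on $d,K,L,\alpha$, such that for every $n\ge n_0$ and every process in $\cP$ with $\vr\le1+L/n$,
\[
\PP\Bigl(\text{$G_n$ is invertible and }\ |\widehat\vr_n-\vr|+|\widetilde\vr_n-\vr|\le C\psi_n(\vr)\Bigr)\ge1-\alpha .
\]
\end{Thm}

\begin{Rem}
Theorem \ref{thm_cls} covers the degenerate case of \cite[Theorem 3.1]{KP} whenever $V_0$ is invertible. There $\widetilde m_n$ is inconsistent, and yet $n(\widetilde\vr_n-1)$ is bounded in probability.
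\end{Rem}

The restriction on $\vr$ cannot be dropped.

\begin{Pro}\label{pro_fail}
Let $d=2$ and $\vr>1$. Suppose that the offspring and immigration vectors have independent Poisson coordinates, with means $\vr/2$ and $1$, respectively. Then $\liminf_n\PP(\widehat\vr_n>x)>0$ and $\liminf_n\PP(\widetilde\vr_n>x)>0$ for every $x$.
\end{Pro}

A related inconsistency is known for explosive vector autoregressions with a repeated root \cite{PM}. In Proposition \ref{pro_fail} the root is simple.

We now define an estimator $\vr_n^*$ for all regimes. Let $n\ge2d$, and put
\[
S_h:=\sum_{k=1}^h(\one+X_k),\qquad R:=\max_{1\le i\le d}\frac{S_{n,i}}{S_{\lfloor n/2\rfloor,i}} .
\]
If $R\le3$, let $\vr_n^*:=\widehat\vr_n$. If $R>3$, let $s$ be the least element of $\{1,2,4,\dots\}$ with $s\ge n/(4d\log R)$. Then $ds\le n/2$. Put
\[
Y_j:=\one+X_{n-(d-j)s}\quad(0\le j\le d),\qquad \tau_i:=\sqrt{(1+X_{ds,i})(1+X_{n,i})}\quad(1\le i\le d).
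\]
The vector $\tau$ measures the noise in the $Y_j$. The misfit of a candidate growth rate $t$ is
\begin{equation}\label{misfit}
f(t):=\min\Bigl\{\ip u\tau+\sum_{j=1}^d\bigl|\ip u{Y_j-t^{js}Y_0}\bigr|\ :\ u\ge0,\ \ip u{Y_0}=1\Bigr\},
\end{equation}
which is the value of a linear program. Finally, let
\begin{equation}\label{star}
\vr_n^*:=1\vee\max_{1\le t\le R^{4/n}}\Bigl(t-s^{-1}\,t^{\,n-n/(2d)}f(t)^2\Bigr).
\end{equation}
This estimator uses neither $K$ nor $b$.

\begin{Thm}\label{thm_all}
Let $\alpha\in(0,1)$. There are $C$ and $n_0$, depending only on $d,K,\alpha$, such that for every $n\ge n_0$ and every process in $\cP$,
\[
\PP\bigl(|\vr_n^*-\vr|\le C\psi_n(\vr)\bigr)\ge1-\alpha .
\]
\end{Thm}

The rate is optimal near every value of the parameter, even if the immigration law is known.

\begin{Thm}\label{thm_low}
Let $\bar a\ge1$. There are $K$ and $c>0$, depending only on $d$ and $\bar a$, with the following property. For all $n\ge2$ and $a\in[0,\bar a]$, the class $\cP(d,K)$ contains two positively regular processes, with Poisson offspring and the same Poisson immigration, whose criticality parameters satisfy
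\[
a\le\vr_0,\qquad \vr_0+2c\,\psi_n(a)\le\vr_1\le a+\psi_n(a),
\]
and whose laws $\PP_0,\PP_1$ of $(X_1,\dots,X_n)$ have total variation distance at most $1/2$. Consequently, every estimator $T_n$ satisfies
\[
\max_{i\in\{0,1\}}\PP_i\bigl(|T_n-\vr_i|\ge c\,\psi_n(a)\bigr)\ge1/4 .
\]
\end{Thm}

Here $\psi_n(\vr_i)$ and $\psi_n(a)$ are of the same order; see \eqref{compare}.

\begin{Cor}\label{cor}
Let $\alpha\in(0,1)$. There are $C_1,\dots,C_4$ and $n_0$, depending only on $d,K,\alpha$, such that the following hold on $\cP$ for $n\ge n_0$.
\begin{enumerate}
\item[(i)] The test which rejects when $n|\vr_n^*-1|>C_1$ has level at most $\alpha$ for the hypothesis $\vr=1$, and power at least $1-\alpha$ whenever $|\vr-1|\ge C_2/n$.
\item[(ii)] With probability at least $1-\alpha$, the interval $\vr_n^*\pm C_3\psi_n(\vr_n^*)$ contains $\vr$ and has length at most $C_4\psi_n(\vr)$.
\end{enumerate}
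If $K$ is large enough and $c>0$ is small enough, depending on $d$, then for every test of $\vr=1$ against $|\vr-1|\ge c/n$ the two maximal error probabilities add up to at least $1/2$.
\end{Cor}

The last result shows where the exponent comes from. Put $\Delta_n(\vr):=|\vr-1|\vee n^{-1}$. For $1\le q\le d$, let $\cP_{n,q}$ consist of the processes in $\cP$ for which at most $q$ eigenvalues of $m$, counted with multiplicity, have modulus larger than $\vr-\Delta_n(\vr)/K$. Thus $\cP_{n,d}=\cP$. Define $\psi_{n,q}$ and $\vr^*_{n,q}$ by writing $2q$ for $2d$ in the exponents in \eqref{rate} and \eqref{star}.

\begin{Thm}\label{thm_gap}
Theorems \ref{thm_cls} and \ref{thm_all} hold with $\cP_{n,q}$, $\psi_{n,q}$, $\vr^*_{n,q}$ in place of $\cP$, $\psi_n$, $\vr_n^*$. So does Theorem \ref{thm_low} for $a\ge1/2$, except that the two processes need not be positively regular.
\end{Thm}

For $q=1$ these are the single-type rates. The CLS estimators do not use $q$, whereas $\vr^*_{n,q}$ does.

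\section{Reduction to a Lyapunov inequality}\label{reduction}

In this section and the next, the process belongs to $\cP$ and $\vr\le1+L/n$. Let $\bar\mu:=n^{-1}\sum_{k<n}\mu_k$, and put
\begin{gather*}
H_n:=\Gamma_n+\frac1n\sum_{k<n}(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top,\\
D_n:=\sum_{k=1}^nM_k(X_{k-1}-\bar X)^\top,\qquad N_n:=\sum_{k=1}^nM_k .
\end{gather*}
By (A3), $H_n$ is positive definite for $n\ge2d$. Theorem \ref{thm_cls} will be deduced from two estimates.

\begin{Pro}\label{pro_design}
We have $nH_n\precsim G_n$.
\end{Pro}

\begin{Pro}\label{pro_score}
We have $D_nH_n^{-1}D_n^\top+N_nN_n^\top\precsim n\Sigma_n$.
\end{Pro}

\begin{proof}[Proof of Theorem \ref{thm_cls}]
Invertibility of $G_n$ follows from Proposition \ref{pro_design}. Let $E$ be either $\widehat m_n-m$ or $\widetilde m_n-m$. We claim that
\begin{equation}\label{EGE}
EG_nE^\top\preceq D_nG_n^{-1}D_n^\top+n^{-1}N_nN_n^\top .
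\end{equation}
In the first case this is clear, since $E=D_nG_n^{-1}$. In the second case, let $\mathbf X:=[X_0\cdots X_{n-1}]$ and $\mathbf M:=[M_1\cdots M_n]$. Then $G_n\preceq\mathbf X\mathbf X^\top$ and $E\mathbf X\mathbf X^\top E^\top=\mathbf M\Pi\mathbf M^\top$, where $\Pi$ is the orthogonal projection onto the row space of $\mathbf X$. Adding the constant row to this space increases $\Pi$ and gives the right side of \eqref{EGE}.

By \eqref{EGE} and the two propositions,
\begin{equation}\label{EHE}
E\Gamma_nE^\top\preceq EH_nE^\top\precsim n^{-1}EG_nE^\top\precsim n^{-1}\Sigma_n .
\end{equation}
Put $\Lambda:=n^{-1}\sum_{k=n}^{2n-1}\Gamma_k$. Lemma \ref{lem_fourth} gives $\Gamma_n\preceq\Lambda\preceq\Gamma_{2n}\preceq C\Gamma_n$. Hence, by \eqref{Gamma},
\[
m\Lambda m^\top+\Sigma_n\preceq\frac1n\sum_{k=n}^{2n-1}\Gamma_{k+1}\preceq\Lambda+\frac{\Gamma_{2n}}n\preceq\Bigl(1+\frac Cn\Bigr)\Lambda .
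\]
Together with \eqref{EHE}, this shows that for large $n$, with probability at least $1-\alpha$, both choices of $E$ satisfy
\begin{equation}\label{lyap}
m\Lambda m^\top+\Sigma_n\preceq(1+\theta)\Lambda,\qquad E\Lambda E^\top\preceq\theta\Sigma_n,
\end{equation}
where $n\theta$ is a constant depending only on $d,K,L,\alpha$. By Lemma \ref{lem_pert}, $|r(m+E)-\vr|$ is then at most a constant multiple of
\[
n^{-1}+n^{-1/(2d)}(1-\vr)_+^{1-1/(2d)} .
\]
This is at most $C\psi_n(\vr)$, because $\vr\le1+L/n$.
\end{proof}

\section{Proofs of Propositions \ref{pro_design} and \ref{pro_score}}\label{sec_design}

\begin{proof}[Proof of Proposition \ref{pro_design}]
We bound the seminorm $\varphi(w):=(w^\top G_nw/n)^{1/2}$ from below on the sphere $\mathbb S:=\{w:w^\top H_nw=1\}$. Write $\gamma(w):=w^\top\Gamma_nw$.

Let $G_n'$ be formed from the vectors $X_k-\mu_k$ as $G_n$ is formed from the $X_k$. Then $\EE G_n'\preceq n\Gamma_n$. Fix $T\ge1$. By Markov's inequality for the trace of $\Gamma_n^{-1}G_n'$, the event $\mathcal E:=\{G_n'\preceq Tn\Gamma_n\}$ has probability at least $1-d/T$. On $\mathcal E$, the triangle inequality gives
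\[
\bigl|\varphi(w)-\sqrt{1-\gamma(w)}\bigr|\le\sqrt{T\gamma(w)},\qquad w\in\mathbb S .
\]
Thus, on $\mathcal E$ and for $w\in\mathbb S$,
\begin{equation}\label{phi}
\varphi(w)\le2\sqrt T,\qquad\text{and}\qquad\varphi(w)\ge\tfrac12\quad\text{if }\gamma(w)\le\frac1{16T}.
\end{equation}

For the other directions we use blocks. Fix an integer $J\ge1$, and let $n$ be so large that $h:=\lfloor(n-1)/(2J)\rfloor\ge2d$. Then $h\ge n/(8J)$. For $w\in\mathbb S$ and $t\in\{0,2h,\dots,2(J-1)h\}$, put
\[
\Phi_t:=\sum_{k=1}^h\ip w{X_{t+h+k}-X_{t+k}}^2\le2\,w^\top G_nw .
\]
Given $\cF_t$, the process $(X_{t+k})_{k\ge0}$ is distributed as a sum of two independent processes: the descendants of $X_t$, and a copy $X'$ of $X$ generated by the later immigrants. Let $\zeta\in\RR^h$ be the vector $(\ip w{X'_{h+k}-X'_k})_{k=1}^h$ minus its mean. Then $\Phi_t$ is conditionally distributed as $\|o+\zeta\|^2$, with $o$ independent of $\zeta$.

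Conditioning on $X_k'$ in \eqref{solution} gives
\[
\var\zeta_k\ge\sum_{\ell<h}w^\top m^\ell\Sigma_{h+k-1-\ell}(m^\ell)^\top w\ge w^\top\Gamma_hw .
\]
Lemma \ref{lem_fourth} gives $\|\zeta_k\|_4^2\le Cw^\top\Gamma_{2h}w\le Cw^\top\Gamma_hw$. So $\EE\|\zeta\|^2\ge h\,w^\top\Gamma_hw$ and $\EE\|\zeta\|^4\le C(\EE\|\zeta\|^2)^2$. For every fixed $o$ it follows that
\[
\EE\|o+\zeta\|^4\le8\bigl(\|o\|^4+\EE\|\zeta\|^4\bigr)\le C\bigl(\EE\|o+\zeta\|^2\bigr)^2 .
\]
By the Paley--Zygmund inequality,
\[
\PP\bigl(\Phi_t\ge\tfrac12h\,w^\top\Gamma_hw\,\big|\,\cF_t\bigr)\ge p,
\]
where $p>0$ depends only on $d,K,L$. Since $\Phi_t$ is $\cF_{t+2h}$-measurable, all $J$ of these events fail with probability at most $(1-p)^J$.

Iterating \eqref{doubleG} gives $\Gamma_n\preceq(CJ)^C\Gamma_h$. Hence $\varphi(w)^2\ge(CJ)^{-C}\gamma(w)$ as soon as one of the events occurs. Combining this with \eqref{phi}, we obtain a number $\varphi_0=(CJ)^{-C}T^{-1/2}\le1/2$ such that
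\[
\PP\bigl(\mathcal E\cap\{\varphi(w)<\varphi_0\}\bigr)\le(1-p)^J,\qquad w\in\mathbb S .
\]
In the norm defined by $H_n$, the sphere $\mathbb S$ has a net of mesh $\varphi_0/(4\sqrt T)$ with at most $(12\sqrt T/\varphi_0)^d$ points. On $\mathcal E$, if $\varphi\ge\varphi_0$ on the net, then $\varphi\ge\varphi_0/2$ on $\mathbb S$ by \eqref{phi}. Therefore
\[
\PP\bigl(G_n\succeq\tfrac14\varphi_0^2\,nH_n\bigr)\ge1-d/T-(CJ)^CT^d(1-p)^J .
\]
Choose first $T$, then $J$, and then $n_0$ sufficiently large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro_score}]
For $v,w\in\RR^d$,
\[
v^\top D_nw=\sum_{k=1}^n\ip v{M_k}\ip w{X_{k-1}-\bar\mu}-\ip v{N_n}\ip w{\bar X-\bar\mu}.
\]
The sum is a martingale. By Lemma \ref{lem_fourth}, its second moment is at most
\[
\sum_{k<n}\|v^\top V(X_k)v\|_2\,\|\ip w{X_k-\bar\mu}\|_4^2\le Cn\,(v^\top\Sigma_nv)(w^\top H_nw).
\]
Moreover, $\EE\ip v{N_n}^2\le n\,v^\top\Sigma_nv$ and $\EE\ip w{\bar X-\bar\mu}^2\le w^\top\Gamma_nw$. Consequently,
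\[
\EE|v^\top D_nw|\le C\bigl(n\,(v^\top\Sigma_nv)(w^\top H_nw)\bigr)^{1/2}.
\]
In particular, $N_n$ and the columns of $D_n$ lie almost surely in the range of $\Sigma_n$. Inverting $\Sigma_n$ on its range, we can write $D_n=\sqrt n\,\Sigma_n^{1/2}ZH_n^{1/2}$ and $N_n=\sqrt n\,\Sigma_n^{1/2}z$, where $\EE\|Z\|+\EE\|z\|\le C$. Thus
\[
D_nH_n^{-1}D_n^\top+N_nN_n^\top\preceq n\bigl(\|Z\|^2+\|z\|^2\bigr)\Sigma_n ,
\]
and Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm_all}}\label{sec_all}

Let $u_*\ge0$ be a non-zero vector with $u_*^\top m=\vr u_*^\top$. Such a vector exists for every non-negative matrix. Since $\mu_d\ge c\one$ by Lemma \ref{lem_size}, we have $\ip{u_*}b>0$.

First we locate $R$. Put $h:=\lfloor n/2\rfloor$ and $\bar R:=\max_i\EE S_{n,i}/\EE S_{h,i}$. Lemma \ref{lem_size}(iii) gives $\bar R\lesssim R\lesssim\bar R$. By \eqref{double}, for large $n$,
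\[
\EE S_n\le n\nu_n\le Cn(1\vee\vr)^{3dn}\nu_{\lceil n/4\rceil}\le C(1\vee\vr)^{3dn}\EE S_h .
\]
Also $\EE S_n\ge m^{n-h}\sum_{k=1}^h\mu_k$ and $\EE S_h\le C\sum_{k=1}^h\mu_k$. Taking scalar products with $u_*$ gives $\bar R\ge c\vr^{n-h}$. Hence
\begin{equation}\label{Rbounds}
R\lesssim(1\vee\vr)^{3dn},\qquad\text{and}\qquad\vr^{n/2}\lesssim R\quad\text{if }\vr\ge1 .
\end{equation}
We distinguish three cases. The constant $L=L(d,K,\alpha)$ is chosen large enough for the first and the third.

\medskip\noindent\emph{Case 1: $\vr\le1-L/n$.}
By Lemma \ref{lem_growth}(ii), $Q_\infty\mu_\infty\le C(n/L)\mu_\infty$. For $k\in\{h,n\}$,
\[
0\le k\nu_\infty-\EE S_k\le\sum_{\ell\ge0}\ell\,m^\ell b\le C(n/L)\nu_\infty .
\]
Further, $S_k-\EE S_k=\sum_{\ell=1}^kQ_{k-\ell+1}M_\ell$. By \eqref{diagbound} and Lemma \ref{lem_size}(i),
\[
\var S_{k,i}\le Cn\sum_j(Q_\infty)_{ij}^2\,\mu_{\infty,j}\le Cn(Q_\infty\one)_i(Q_\infty\mu_\infty)_i\le Cn^2\nu_{\infty,i}^2/L .
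\]
Thus $\EE|S_{k,i}/(k\nu_{\infty,i})-1|\le CL^{-1/2}$. As $n/h\to2$, we get $\PP(R>3)\le CL^{-1/2}$ for large $n$, with $C$ independent of $L$. On $\{R\le3\}$ we have $\vr_n^*=\widehat\vr_n$, and Theorem \ref{thm_cls} applies.

\medskip\noindent\emph{Case 2: $|\vr-1|\le L/n$.}
On $\{R\le3\}$ we again use Theorem \ref{thm_cls}. On $\{R>3\}$ we have $1\le\vr_n^*\le R^{4/n}$, and $R\lesssim1$ by \eqref{Rbounds}. Since $\psi_n(\vr)\ge c/n$ in this case, $|\vr_n^*-\vr|\lesssim\psi_n(\vr)$.

\medskip\noindent\emph{Case 3: $\vr\ge1+L/n$.}
Now $\vr^n\ge1+L$. For large $L$, \eqref{Rbounds} shows that
\[
3<\vr^{n/4}\le R\le\vr^{4dn}
\]
with probability at least $1-\alpha/2$. On this event $\vr\in[1,R^{4/n}]$, and
\begin{equation}\label{srange}
\frac1{16d^2\log\vr}\le s\le1\vee\frac2{d\log\vr},\qquad ds\le\frac n2 .
\end{equation}
At most $C$ powers of two satisfy \eqref{srange}. By a union bound, we may therefore treat $s$ as one fixed such number. It satisfies $s^{-1}\le C(\vr-1)$ and $\vr^s\le C$.

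Put $\bar\tau_i:=(\nu_{ds,i}\nu_{n,i})^{1/2}$. By Lemma \ref{lem_size}(iii),
\begin{equation}\label{tau}
\bar\tau\lesssim\tau\lesssim\bar\tau,\qquad\nu_{n-ds}\lesssim Y_0 .
\end{equation}
Let $U_j:=Y_j-m^{js}Y_0$. By \eqref{solution},
\[
U_j=\bigl(\one-m^{js}\one+\mu_{js}\bigr)+\sum_{\ell<js}m^\ell M_{n-(d-j)s-\ell}.
\]
By Lemma \ref{lem_size}(i), the first term is entrywise at most $C\nu_{ds}\le C\bar\tau$ in absolute value. By Lemma \ref{lem_size}(ii), the $i$-th coordinate of the second has variance at most $C\bar\tau_i^2$. Hence
\begin{equation}\label{U}
|U_{j,i}|\lesssim\tau_i\qquad\text{for all $i,j$.}
\end{equation}

\emph{The true root has a small misfit.} Put $\beta:=\ip{u_*}b/(\vr-1)$, so that $\ip{u_*}{\mu_k}=\beta(\vr^k-1)$. We have $\nu_k\le C\mu_k$ for $k\ge d$, and also $\vr^{ds}\le C$ and $\vr^{n-ds}\ge\vr^{n/2}\ge2$. Thus, by the Cauchy--Schwarz inequality,
\[
\ip{u_*}{\bar\tau}\le\bigl(\ip{u_*}{\nu_{ds}}\ip{u_*}{\nu_n}\bigr)^{1/2}\le C\beta\vr^{n/2},\qquad\ip{u_*}{\nu_{n-ds}}\ge c\beta\vr^n .
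\]
Moreover, $\ip{u_*}{Y_j-\vr^{js}Y_0}=\ip{u_*}{U_j}$. Using a multiple of $u_*$ in \eqref{misfit}, we obtain from \eqref{tau} and \eqref{U} that
\begin{equation}\label{fit}
f(\vr)\lesssim\vr^{-n/2}.
\end{equation}

\emph{Larger candidates have a large misfit.} Let $p(z)=\sum_{j=0}^dp_jz^j$ be the characteristic polynomial of $m^s$. Then $|p_j|\le(1+\vr^s)^d\le C$. The Cayley--Hamilton theorem gives $\sum_jp_jY_j=\sum_jp_jU_j$. If $u\ge0$ and $\ip u{Y_0}=1$, then
\[
p(t^s)=\sum_jp_j\ip u{U_j}-\sum_jp_j\ip u{Y_j-t^{js}Y_0}.
\]
By \eqref{U}, there is a random variable $Z$, with $1\le Z\lesssim1$, such that $|p(t^s)|\le Zf(t)$ for all $t$ simultaneously. Every root of $p$ has modulus at most $\vr^s$. Therefore
\begin{equation}\label{key}
\bigl(s(t-\vr)\bigr)^d\le(t^s-\vr^s)^d\le|p(t^s)|\le Zf(t),\qquad t\ge\vr .
\end{equation}

Let $\Psi(t)$ be the function maximized in \eqref{star}. For $t\le\vr$ we have $\Psi(t)\le\vr$. For $t\ge\vr$, put $x:=t^{n/2}f(t)$. Then \eqref{key} yields
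\[
\Psi(t)-\vr\le s^{-1}t^{-n/(2d)}\bigl((Zx)^{1/d}-x^2\bigr)\le s^{-1}\vr^{-n/(2d)}Z^2,
\]
since the bracket is non-positive for $x\ge Z$ and at most $Z^2$ for $x\le Z$. On the other hand, \eqref{fit} gives $\vr-\Psi(\vr)\lesssim s^{-1}\vr^{-n/(2d)}$. As $s^{-1}\le C(\vr-1)$, these two bounds give the assertion in Case 3. \qed

\section{Proof of Theorem \ref{thm_low}}\label{sec_low}

In this section constants depend only on $d$ and $\bar a$. Put $\Delta:=\Delta_n(a)$, and define $\zeta$ by $\Delta\zeta=\kappa\psi_n(a)$. The constant $\kappa\le1/32$ will be chosen small. Note that $\zeta\le\kappa$.

\medskip\noindent\emph{The two processes.}
Let $N$ be the shift matrix, with $Ne_j=e_{j+1}$ for $j<d$ and $Ne_d=0$. Set
\[
m_0:=aI+\Delta N+\Delta\,e_1(\zeta,\zeta^2,\dots,\zeta^d),\qquad m_1:=m_0+\Delta\zeta^d\,e_1g^\top,
\]
where
\[
g^\top:=\begin{cases}e_d^\top,&a\le1+1/n,\\ a^n\,e_d^\top m_0^{-n},&a>1+1/n.\end{cases}
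\]
The second choice makes the perturbation nearly cancel in the last generations, which carry most of the information.

In the operator norm belonging to $\max_j16^{-j}|x_j|$, the matrix $m_0-aI$ has norm at most $\Delta/8$. If $a>1+1/n$, then $a^{7/8}\le a-\Delta/8$ and $a+\Delta/8\le a^{9/8}$; in particular, $m_0$ is invertible. Hence, for $0\le\ell\le n$,
\begin{equation}\label{powers}
\begin{aligned}
&\|m_0^\ell\|\le Ce^{-\Delta\ell/2}&&\text{if }a\le1+1/n,\\
&\|m_0^\ell\|\le Ca^{9\ell/8},\quad\|m_0^{-\ell}\|\le Ca^{-7\ell/8}&&\text{if }a>1+1/n.
\end{aligned}
\end{equation}

Let $F:=\diag(1,\zeta^{-1},\dots,\zeta^{1-d})$. Then $F^{-1}m_iF=aI+\Delta\zeta B_i$, where
\[
B_0=N+e_1\one^\top,\qquad B_1=B_0+e_1e_d^\top A .
\]
Here $A=I$ if $a\le1+1/n$, and $A=(I+\Delta\zeta B_0/a)^{-n}$ otherwise. In the latter case $n\Delta\zeta=\kappa n(a-1)a^{-n/(2d)}\le C\kappa$, so $\|A-I\|\le C\kappa$ for small $\kappa$.

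The matrix $B_0$ is primitive, and so $r(B_0+e_1e_d^\top)>r(B_0)$. For small $\kappa$, the first row of $B_1$ is positive, and $r(B_0)+c\le r(B_1)\le3$. Thus $m_0$ and $m_1$ are non-negative and primitive, and
\begin{equation}\label{roots}
\vr_i=a+\kappa\psi_n(a)\,r(B_i).
\end{equation}
These numbers satisfy the stated inequalities once $\kappa$ is fixed.

Let the offspring and immigration vectors have independent Poisson coordinates, with mean matrix $m_i$ and with $b=3\bar a\one$. By Remark \ref{examples}, both processes lie in a class $\cP(d,K)$ with $K=K(d,\bar a)$.

\medskip\noindent\emph{The Kullback--Leibler divergence.}
Given $X_k$, the coordinates of $X_{k+1}$ are independent Poisson variables. Only the mean of the first one differs between the two processes, and in both it is at least $3\bar a+aX_{k,1}$. The divergence of Poisson$(\lambda)$ from Poisson$(\lambda')$ is at most $(\lambda-\lambda')^2/\lambda'$. By the chain rule and the Cauchy--Schwarz inequality,
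\begin{equation}\label{KL}
\mathrm{KL}(\PP_0\,\|\,\PP_1)\le\Delta^2\zeta^{2d}\sum_{k<n}\|\ip g{X_k}\|_4^2\,\bigl\|(3\bar a+aX_{k,1})^{-1}\bigr\|_2 ,
\end{equation}
where the norms refer to $\PP_0$.

Put $\sigma_k:=\sum_{\ell<k}a^\ell$. The variable $X_{k,1}$ stochastically dominates generation $Z_k$ of the single-type process with Poisson$(a)$ offspring and Poisson$(3\bar a)$ immigration. For $x\in[0,1]$,
\[
\EE(1-x)^{Z_k}=\exp\Bigl(-3\bar a\sum_{\ell<k}x_\ell\Bigr),\qquad x_0=x,\quad x_{\ell+1}=1-e^{-ax_\ell}\ge\frac{ax_\ell}{1+ax_\ell}.
\]
By induction, $x_\ell\ge a^\ell x/(1+ax\sigma_\ell)$. Hence $\bar a\sum_{\ell<k}x_\ell\ge\log(1+\bar ax\sigma_k)$, and for $k\ge1$,
\[
\EE(1+Z_k)^{-2}\le2\int_0^1x\,\EE(1-x)^{Z_k}\,\mathrm dx\le2\int_0^\infty\frac{x\,\mathrm dx}{(1+x\sigma_k)^3}=\sigma_k^{-2}.
\]
Since $\sigma_{k+1}=1+a\sigma_k$, we conclude that
\begin{equation}\label{negative}
\bigl\|(3\bar a+aX_{k,1})^{-1}\bigr\|_2\le\frac1{1\vee a\sigma_k}\le\frac2{\sigma_{k+1}},\qquad k\ge0 .
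\end{equation}

By \eqref{cond4} and Lemma \ref{lem_size}(ii), $\|M_\ell\|_4^2\le C\|\nu_\ell\|$. The inequalities of Burkholder \cite[Theorem 2.10]{HH} and Minkowski then give, for deterministic matrices $A_\ell$,
\begin{equation}\label{burk}
\Bigl\|\sum_\ell A_\ell M_\ell\Bigr\|_4^2\le C\sum_\ell\|A_\ell\|^2\|\nu_\ell\| .
\end{equation}
Put $w_k:=(k+1)\wedge\Delta^{-1}$.

Suppose first that $a\le1+1/n$. Then $\sigma_{k+1}\ge cw_k$. By \eqref{solution}, \eqref{powers} and \eqref{burk}, we have $\|\nu_k\|\le Cw_k$ and $\|X_k\|_4\le Cw_k$. So \eqref{KL} and \eqref{negative} give
\[
\mathrm{KL}(\PP_0\,\|\,\PP_1)\le C\Delta^2\zeta^{2d}\sum_{k<n}w_k\le Cn\Delta\zeta^{2d}=C\kappa^{2d}.
\]

Suppose next that $a>1+1/n$. Then $\sigma_{k+1}\ge ca^kw_k$, and $\|\nu_\ell\|\le C\ell a^{9\ell/8}$ for $\ell\ge1$. From $m_0^{-k}X_k=\sum_{\ell=1}^km_0^{-\ell}(b+M_\ell)$ we get
\[
\|m_0^{-k}X_k\|_4\le C\sum_{\ell=1}^ka^{-7\ell/8}+C\Bigl(\sum_{\ell=1}^k\ell a^{-5\ell/8}\Bigr)^{1/2}\le Cw_k .
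\]
Since $\ip g{X_k}=a^ne_d^\top m_0^{-(n-k)}m_0^{-k}X_k$, it follows that $\|\ip g{X_k}\|_4\le Ca^{n-7(n-k)/8}w_k$. Thus
\[
\mathrm{KL}(\PP_0\,\|\,\PP_1)\le C\Delta^2\zeta^{2d}a^n\sum_{k<n}a^{-3(n-k)/4}w_k\le C\zeta^{2d}a^n=C\kappa^{2d}.
\]

For small $\kappa$, Pinsker's inequality bounds the total variation distance by $1/2$. The assertion about $T_n$ follows because the two events $\{|T_n-\vr_i|<c\psi_n(a)\}$ are disjoint. This is Le Cam's two-point argument; see \cite[Chapter 2]{Tsy}. \qed

\section{Proofs of the remaining statements}\label{sec_rest}

\begin{proof}[Proof of Proposition \ref{pro_fail}]
Put $U_k:=X_{k,1}+X_{k,2}$ and $T_k:=X_{k,1}-X_{k,2}$. Then $U$ is a single-type process with offspring mean $\vr$. The submartingale $\vr^{-k}U_k$ is bounded in $L^1$, and its almost sure limit is positive by Lemma \ref{lem_size}(iii). Given $U$, the $T_k$ are independent, and $T_k$ is a sum of $U_k$ independent symmetric signs.

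Let $T^\perp$ be the residual of $(T_k)_{k<n}$ after orthogonal projection onto the span of $(U_k)_{k<n}$ and the constant sequence. The trace of $\widehat m_n$ can be computed in the coordinates $(U,T)$. As a function of $T_n$, it is affine with slope $\beta_n:=T^\perp_{n-1}/\|T^\perp\|^2$.

The sequence $\vr^{-n}\|T^\perp\|^2\le\vr^{-n}\sum_{k<n}T_k^2$ is bounded in probability. As a function of $T_{n-1}$, the coordinate $T^\perp_{n-1}$ is affine with slope
\[
1-\frac1n-\frac{(U_{n-1}-\bar U)^2}{\sum_{k<n}(U_k-\bar U)^2}\longrightarrow\vr^{-2}\quad\text{almost surely},
\]
where $\bar U:=n^{-1}\sum_{k<n}U_k$. By the central limit theorem for $T_{n-1}$ given $U$, the sequence $\vr^{n/2}/|T^\perp_{n-1}|$ is bounded in probability. In particular, $G_n$ is invertible with probability tending to one, and $\PP(|\beta_n|\sqrt{U_n}\ge c)\ge1/2$ for some $c>0$ and all large $n$.

Now condition on $U$ and $T_0,\dots,T_{n-1}$, and apply the central limit theorem to $T_n$. This gives $\liminf_n\PP(|\operatorname{tr}\widehat m_n|>2x)>0$, and $\widehat\vr_n\ge|\operatorname{tr}\widehat m_n|/2$. For $\widetilde m_n$, omit the constant sequence from the projection. The slope of $T^\perp_{n-1}$ has the same limit, and the rest is unchanged.
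\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We use two elementary facts. The ratio $\psi_n(\vr)/|\vr-1|$ tends to zero uniformly as $n|\vr-1|\to\infty$. Also, $n\psi_n(\vr)$ is bounded for $1\le\vr\le dK$.

The first fact and Theorem \ref{thm_all} give (i). For (ii), it suffices to show that for $\vr\le dK$, $t\ge0$ and fixed $A$,
\begin{equation}\label{compare}
|t-\vr|\le A\psi_n(\vr)\quad\Longrightarrow\quad c_A\psi_n(\vr)\le\psi_n(t)\le C_A\psi_n(\vr).
\end{equation}
If $n|\vr-1|$ is bounded, both rates are of order $1/n$. If it is large, then $(t-1)/(\vr-1)\in[1/2,2]$ by the first fact. For $\vr>1$, the second fact shows in addition that $t^n$ and $\vr^n$ are of the same order. This proves \eqref{compare}.

For the last assertion, take $a=1-\kappa r(B_0)/n$ in Section \ref{sec_low}. By \eqref{roots}, $\vr_0=1$ and $\vr_1\ge1+c/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_gap}]
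If $n|\vr-1|$ is bounded, then $\psi_n$ and $\psi_{n,q}$ are of the same order. For the CLS estimators we may therefore assume that $\delta:=1-\vr\ge L'/n$, with $L'$ large. With probability at least $1-\alpha$, \eqref{lyap} holds with $n\theta$ independent of $L'$. So we may assume that $\theta/\delta$ is as small as we wish.

For $t\in[0,1]$, put $A_t:=(m+tE)/(1+3\theta)$, and let $a_*:=r(A_0)$. Then $\delta\le1-a_*\le2\delta$, and at most $q$ eigenvalues of $A_0$ have modulus above $a_*-\delta/(2K)$. Let $\lambda$ be an eigenvalue of $A_t$ with $|\lambda|\ge a_*-\delta/(4K)$, at distance $g>0$ from the spectrum of $A_0$. Apply Lemma \ref{lem_res} and \eqref{pseudo}, with $tE$ in place of $E$. This gives
\[
1\le C(\theta/\delta)^{1/2}(1+\delta/g)^q,\qquad\text{hence}\qquad g\le g_0:=C\delta(\theta/\delta)^{1/(2q)} .
\]
In particular, $r(A_1)\le a_*+g_0$.

Next follow a continuous eigenvalue $\lambda(t)$ of $A_t$ with $\lambda(0)=a_*$. As long as $|\lambda(t)|\ge a_*-\delta/(4K)$, this modulus lies in a fixed union of $d$ intervals of length $2g_0$. For large $L'$ we have $2dg_0<\delta/(4K)$. So $|\lambda(t)|$ never falls below $a_*-2dg_0$. Thus $|r(m+E)-\vr|\le Cg_0$, as required.

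In Section \ref{sec_all}, only \eqref{key} and the lines after it change. Since $s\ge c/(\vr-1)$, at least $d-q$ eigenvalues $\lambda$ of $m$ satisfy
\[
|t^s-\lambda^s|\ge\vr^s-\bigl(\vr-(\vr-1)/K\bigr)^s\ge c,\qquad t\ge\vr .
\]
Hence $(s(t-\vr))^q\le CZf(t)$, and the proof ends as before with the exponent $1/q$.

For the lower bound, use the $q$-type processes of Section \ref{sec_low}. Add $d-q$ types which arise only by independent Poisson immigration and have no offspring. The additional eigenvalues are $0$, and $\vr_i-\Delta_n(\vr_i)/K\ge0$ because $\vr_i\ge1/2$.
\end{proof}

\appendix
\bigskip\noindent{\bfseries\Large Appendices}

\section{Bounds for moments and lower tails}\label{appA}

Throughout this appendix the process belongs to $\cP$. For a positive semidefinite matrix $B$, put $W_k(B):=\sum_{\ell<k}m^\ell B(m^\ell)^\top$.

\begin{Lem}\label{lem_growth}
\textup{(i)} For $k\ge d$ we have $\mu_{k+1}\le C\mu_k$, and
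\begin{equation}\label{double}
\mu_{2k}\le C(1\vee\vr)^{2dk}\mu_k,\qquad W_{2k}(B)\preceq C(1\vee\vr)^{4dk}W_k(B).
\end{equation}
\textup{(ii)} If $\vr<1$, then $Q_\infty\mu_\infty=\sum_{\ell\ge0}(\ell+1)m^\ell b\le C(1-\vr)^{-1}\mu_\infty$.
\end{Lem}

\begin{proof}
Let $s\ge1$. The Cayley--Hamilton theorem for $m^s$ gives
\[
m^{ds}=-\sum_{j<d}p_jm^{js},\qquad\sum_{j<d}|p_j|\le(1+\vr^s)^d-1 .
\]
Let $k\ge ds$, and multiply this identity by $m^{k-ds+t}$ for $0\le t<s$. The exponents on the right side run exactly once through $k-ds,\dots,k-1$. Hence
\[
\mu_{k+s}-\mu_k\le\max_{j<d}|p_j|\,\mu_k,\qquad W_{k+s}(B)-W_k(B)\preceq\sum_{j<d}p_j^2\,W_k(B),
\]
where the second bound uses the Cauchy--Schwarz inequality. Taking $s=1$ gives the first claim. Taking $s=\lfloor k/d\rfloor\ge k/(2d)$ and iterating $2d$ times gives \eqref{double}.

For (ii), choose $s\le C/(1-\vr)$ with $(1+\vr^s)^d\le3/2$. The vectors $y_i:=m^{is}\mu_s$ satisfy $y_i\le\mu_\infty$ and $y_{i+d}\le\sum_{j<d}|p_j|y_{i+j}$. By induction, $y_i\le2^{-\lfloor i/d\rfloor}\mu_\infty$. The series in (ii) is at most $\sum_i(i+1)sy_i\le Cs\mu_\infty$.
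\end{proof}

\begin{Lem}\label{lem_size}
The following hold without any restriction on $\vr$.
\begin{enumerate}
\item[(i)] $\mu_d\ge c\one$, so that $\nu_k\le C\mu_k$ for $k\ge d$. Moreover, $Q_{k+1}\one\le C\nu_k$ for $k\ge0$.
\item[(ii)] For $0\le s\le k$, the $i$-th coordinate of $\sum_{\ell<s}m^\ell M_{k-\ell}$ has variance at most $C\nu_{s,i}\nu_{k,i}$. In particular, $\|X_{k,i}\|_2\le C\nu_{k,i}$.
\item[(iii)] $\PP(1+X_{k,i}\le\eta\nu_{k,i})\le C\eta^c$ for all $\eta>0$. Consequently, uniformly in $k$, we have $\nu_k\lesssim\one+X_k\lesssim\nu_k$ and $\EE S_k\lesssim S_k\lesssim\EE S_k$.
\end{enumerate}
\end{Lem}

\begin{proof}
By (A1), $V_j\preceq\EE\xi_j\xi_j^\top\preceq dK\diag(\EE\xi_j)$. Therefore
\begin{equation}\label{diagbound}
\EE M_kM_k^\top\preceq dK\diag(\mu_k).
\end{equation}
Since $m^\ell\mu_{k-\ell}\le\mu_k$, the variance in (ii) is at most
\begin{equation}\label{varbound}
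dK\sum_{\ell<s}\sum_j(m^\ell)_{ij}^2\,\mu_{k-\ell,j}\le dK\,(Q_s\one)_i\,\mu_{k,i}.
\end{equation}
Taking $s=k=2d$ and using (A3), we get $\mu_{2d}\ge c\one$. By Lemma \ref{lem_growth}(i), $\mu_d\ge c\one$ as well, and
\[
Q_{k+1}\one\le CQ_{k+1}\mu_d\le Cd\,\mu_{k+d}\le C\nu_k .
\]
This proves (i), and (ii) follows from \eqref{varbound}.

For (iii), let $x\ge0$, and write $|x|:=\ip x\one$ and $g_j(x):=-\log\EE e^{-\ip x{\xi_j}}$. The variable $Y:=\ip x{\xi_j}$ satisfies $\EE Y^2\le K|x|\EE Y$ by (A1). By the Cauchy--Schwarz inequality, $(\EE Y)^2\le\EE[Y/(1+Y)]\,\EE[Y(1+Y)]$. Thus
\[
g_j(x)\ge\EE(1-e^{-Y})\ge\EE\frac Y{1+Y}\ge\frac{\ip x{\EE\xi_j}}{1+K|x|}.
\]
The map $g=(g_1,\dots,g_d)$ is monotone. By induction, its iterates satisfy
\[
g^{\circ\ell}(x)\ge\frac{(m^\ell)^\top x}{1+K\ip x{Q_\ell\one}} .
\]
The branching property now yields
\[
-\log\EE e^{-\ip x{X_k}}=\sum_{\ell<k}g_0\bigl(g^{\circ\ell}(x)\bigr)\ge\sum_{\ell<k}\frac{\ip x{m^\ell b}}{1+K\ip x{Q_{\ell+1}\one}} .
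\]
Take $x=e_i/y$ with $y\ge1$, and put $a_\ell:=\mu_{\ell,i}/y$. By (i), the last sum is at least
\[
c\sum_{\ell<k}\frac{a_{\ell+1}-a_\ell}{1+a_\ell}\ge c\log(1+a_k)\ge c\log(\nu_{k,i}/y).
\]
Hence $\PP(X_{k,i}\le y)\le e\,(y/\nu_{k,i})^c$. Use this with $y=\eta\nu_{k,i}$. If this number is less than $1$, the event in (iii) is empty.

For the lower bound on $S_k$, consider the sum of $\nu_{\ell,i}$ over those $1\le\ell\le k$ for which $1+X_{\ell,i}\le\eta\nu_{\ell,i}$. Its mean is at most $C\eta^c\EE S_{k,i}$. Outside an event of probability $2C\eta^c$, it is at most $\EE S_{k,i}/2$, and then $S_{k,i}\ge\eta\EE S_{k,i}/2$. The upper bounds follow from Markov's inequality.
\end{proof}

\begin{Lem}\label{lem_fourth}
Suppose that $\vr\le1+L/n$. For $2d\le k\le n$, $0\le t\le k$ and $w\in\RR^d$,
\begin{gather}
\Gamma_{2k}\preceq W_{2k}(\Sigma_{2k})\preceq C\Gamma_k,\label{doubleG}\\
\|w^\top V(X_t)w\|_2\le Cw^\top\Sigma_kw,\qquad\|\ip w{X_t-\mu_t}\|_4^2\le Cw^\top\Gamma_kw.\label{hyper}
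\end{gather}
\end{Lem}

\begin{proof}
Let $h:=\lfloor k/2\rfloor\ge d$. Since $2k\le8h$, \eqref{double} gives $\Sigma_{2k}\preceq C\Sigma_h$ and then $W_{2k}(\Sigma_{2k})\preceq CW_h(\Sigma_h)$. By \eqref{Gamma}, $\Gamma_{2k}\preceq W_{2k}(\Sigma_{2k})$ and $W_h(\Sigma_h)\preceq\Gamma_k$. This proves \eqref{doubleG}. The first bound in \eqref{hyper} follows from $\|X_{t,j}\|_2\le C\nu_{t,j}\le C\mu_{k,j}$.

Given $\cF_{j-1}$, the vector $M_j$ is a sum of independent centered vectors. So, for every process in $\cP$, (A2) gives
\begin{equation}\label{cond4}
\EE\bigl(\ip w{M_j}^4\,\big|\,\cF_{j-1}\bigr)\le3\bigl(w^\top V(X_{j-1})w\bigr)^2+K\|w\|^2\,w^\top V(X_{j-1})w .
\end{equation}
Put $w_\ell:=(m^\ell)^\top w$. Then $\ip w{X_t-\mu_t}=\sum_{\ell<t}\ip{w_\ell}{M_{t-\ell}}$, and the predictable quadratic variation of this sum is
\[
v:=\sum_{\ell<t}w_\ell^\top V(X_{t-\ell-1})w_\ell .
\]
Rosenthal's inequality \cite[Theorem 2.12]{HH} bounds the fourth moment of the sum by a constant times $\EE v^2+\sum_\ell\EE\ip{w_\ell}{M_{t-\ell}}^4$. With \eqref{cond4}, this gives
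\[
\EE\ip w{X_t-\mu_t}^4\le C\EE v^2+C\max_{\ell<t}\|w_\ell\|^2\,\EE v .
\]
Here $\|v\|_2\le Cw^\top W_k(\Sigma_k)w\le Cw^\top\Gamma_kw$. Finally, (A3), \eqref{Gamma} and \eqref{doubleG} imply
\[
\|w_\ell\|^2\le Kw_\ell^\top\Gamma_{2d}w_\ell\le Kw^\top\Gamma_{\ell+2d}w\le Cw^\top\Gamma_kw .\qedhere
\]
\end{proof}

\section{Perturbation of the spectral radius}\label{appB}

Here constants depend only on $d$. Sharper forms of the first lemma are given in \cite{DS} for $|\lambda|=1$ and in \cite{Sz} inside the disc. We include a short proof of the form we need.

\begin{Lem}\label{lem_res}
Let $A$ be a $d\times d$ matrix with $\|A\|\le1$, $r(A)<1$ and eigenvalues $a_1,\dots,a_d$. If $|\lambda|\le1$ and $\lambda$ is not an eigenvalue, then
\[
\|(\lambda I-A)^{-1}\|\le\frac C{1-r(A)}\prod_{i=1}^d\Bigl(1+\frac{1-|\lambda|}{|\lambda-a_i|}\Bigr).
\]
\end{Lem}

\begin{proof}
By Schur's theorem we may assume that $A$ is upper triangular. Each $2\times2$ principal submatrix $P$ is a contraction. The inequality $\det(I-PP^*)\ge0$ reads
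\[
|A_{ij}|^2\le(1-|a_i|^2)(1-|a_j|^2),\qquad i<j .
\]
The $(i,j)$ entry of $(\lambda I-A)^{-1}$ is the sum, over all chains $i=i_0<\dots<i_k=j$, of
\[
\prod_{\ell<k}A_{i_\ell i_{\ell+1}}\Big/\prod_{\ell=0}^k(\lambda-a_{i_\ell}).
\]
Each such term has modulus at most
\[
\frac1{1-r(A)}\prod_{\ell=0}^k\frac{1-|a_{i_\ell}|^2}{|\lambda-a_{i_\ell}|}.
\]
It remains to use $1-|a_i|^2\le2(1-|\lambda|+|\lambda-a_i|)$.
\end{proof}

\begin{Lem}\label{lem_pert}
Let $m,E$ be real $d\times d$ matrices, let $\Lambda$ be positive definite and $\Sigma$ positive semidefinite, and let $0<\theta\le1/4$. Suppose that
\[
m\Lambda m^\top+\Sigma\preceq(1+\theta)\Lambda,\qquad E\Lambda E^\top\preceq\theta\Sigma .
\]
Then
\[
|r(m+E)-r(m)|\le C\Bigl(\theta+\theta^{1/(2d)}\bigl(1-r(m)\bigr)_+^{1-1/(2d)}\Bigr).
\]
\end{Lem}

\begin{proof}
After a change of basis we may assume that $\Lambda=I$. Then
\[
(m+E)(m+E)^\top\preceq(1+4\theta)mm^\top+\Bigl(1+\frac1{4\theta}\Bigr)EE^\top\preceq(1+4\theta)mm^\top+\tfrac12\Sigma .
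\]
So both $B=m$ and $B=m+E$ satisfy $BB^\top+\Sigma/2\preceq(1+3\theta)^2I$. Consequently, $A_0:=m/(1+3\theta)$ and $A_1:=(m+E)/(1+3\theta)$ are contractions, and
\[
(A_1-A_0)(A_1-A_0)^\top\preceq2\theta\,(I-A_iA_i^\top),\qquad i=0,1 .
\]
Let $\{A,A'\}=\{A_0,A_1\}$, and let $u$ be a unit left eigenvector of $A'$ with eigenvalue $\lambda$. The last inequality, used for $A'$, gives $\|u^*(\lambda I-A)\|^2\le2\theta(1-|\lambda|^2)$. Hence, unless $\lambda$ is an eigenvalue of $A$,
\begin{equation}\label{pseudo}
1\le2\sqrt{\theta(1-|\lambda|)}\;\|(\lambda I-A)^{-1}\| .
\end{equation}

We may assume that $g:=r(A')-r(A)>0$. Choose $\lambda$ with $|\lambda|=r(A')$, and put $\delta:=1-|\lambda|$. Then $1-r(A)=g+\delta$, and every eigenvalue of $A$ is at distance at least $g$ from $\lambda$. By \eqref{pseudo} and Lemma \ref{lem_res},
\[
g^d\le C\sqrt{\theta\delta}\,(g+\delta)^{d-1}.
\]
If $g\ge\delta$, this implies $g\le C\theta$. If $g<\delta$, it implies $g\le C\theta^{1/(2d)}\delta^{1-1/(2d)}$. The assertion follows, since
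\[
\delta\le1-r(A_0)\le(1-r(m))_++3\theta,\qquad|r(m+E)-r(m)|=(1+3\theta)g .\qedhere
\]
\end{proof}

\end{document}
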